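# Trading Random Documents for Queries in Corpus Size Estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many search queries a random document is worth when estimating the size of a corpus without near-duplicates. The engine answers conjunctions of terms, without negation, and returns at most $k$ results. The corpus has at most $m$ documents. Each contains at least a $\theta$ fraction of the vocabulary and shares at most a $\beta$ fraction of its terms with any other, where $\theta=\beta^{1+\gamma}$ and $\beta\in(0,1)$, $\gamma>0$ are constants. Given $s$ uniformly random documents, the number of queries needed for a small error $\epsilon m$ is
$$\Theta\left(\frac{(m/\epsilon^2ks)^{\gamma}}{\epsilon^4 s\min(s,k)}\right),$$
provided that $k\ge\ln^2m$, that $1/\epsilon^2\lesssim s\lesssim\sqrt m/\epsilon$, and that the displayed expression is at least $s\min(s,k)$.

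The lower bound holds for all adaptive algorithms. The matching algorithm adds to the estimator of Broder et al. a second one, which queries terms shared by two random documents. For constant $k$ and small constant $\epsilon$, the optimal total number of samples and queries is $m^{\min\{\gamma/(\gamma+2),\,1/2\}}$ up to logarithmic factors. If the queries are fixed in advance, the exponent is $\min\{\gamma,1/2\}$.

**Categories and Subject Descriptors:** H.3.3 [Information Storage and Retrieval]; F.2.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Theory

**Keywords:** Corpus Size, Query Pool, Near-Duplicates, Lower Bounds

## 1. INTRODUCTION

An outsider who wants to measure a search engine has two possible resources: queries to its public interface, and random documents from its corpus. Broder et al. [6] showed how to combine them. They fix a pool of queries, use random queries from the pool to count the documents it covers, and use random documents to learn what fraction of the corpus this is.

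Their analysis assumes that a query returns every matching document. In their web experiments a query returned at most 1000 results, and they list this among the causes of underestimation. The limit creates a dilemma for the designer of a pool. Broad queries are truncated, so the ranking function decides what can be seen. Narrow queries are answered in full, but almost all of the answers are empty.

Conjunctions let us move between these extremes. If no two documents are nearly the same, each added term discards a constant fraction of a document's competitors on average. In this paper we find the best way to use this freedom, and we measure how far a pool fixed in advance falls short of it.

### 1.1 Why the trade-off matters

Random documents are expensive. The web experiments in [6] used about 3,500 pool queries per engine but only 137 to 342 random documents, obtained by the method of [1]. With about $\sqrt m$ random documents one could ignore the interface and count repetitions. The relevant question is what a much smaller sample buys, and whether it buys anything when it is only approximately uniform.

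### 1.2 Our methods and results

A document is a subset of a known finite vocabulary $V$. Fix constants $0<\theta<\beta<1$ and define $\gamma>0$ by $\theta=\beta^{1+\gamma}$. A nonempty corpus $D$ is *separated* if
$$|d|\ge\theta|V|\quad\text{and}\quad |d\cap d'|\le\beta|d|$$
for all $d\in D$ and all $d'\in D\setminus\{d\}$. The second condition bounds the containment [5] of one document in another.

A query is a set of terms, and it matches the documents containing all of them. The engine returns the full text of all matches if there are at most $k$, and of $k$ of them otherwise. It reports no match counts, and it answers a repeated query in the same way. Our algorithms work for every such engine. Our lower bounds use a single static ranking.

An algorithm is *$\epsilon$-accurate* if, for every separated corpus with $|D|\le m$ and every engine, its output is within $\epsilon m$ of $|D|$ with probability at least $2/3$. A *sample* is an independent uniformly random document of $D$. Constants in asymptotic notation may depend on $\theta$ and $\beta$. For $s$ samples, put
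$$\Lambda=\frac{m}{\epsilon^2ks},\qquad \Phi=\frac{\Lambda^\gamma}{\epsilon^4s\min(s,k)}.$$

#### 1.2.1 Making use of truncated answers

Consider an example. We sample a document $d$, query a few of its terms, and find that $d$ is missing from the answer. Then exactly $k$ documents have displaced it. A second sample $d'$ is one of them with probability $k/|D|$, which gives an estimator of $1/|D|$. Unfortunately this estimator needs about $|D|/k$ trials.

Now reverse the order. Draw $d$ and $d'$ first, and choose the query among those that match *both*. To keep the estimator unbiased, multiply it by the fraction of the queries of $d$ that also match $d'$. This fraction can be read from the two texts, and for $t$-term queries it is at most $\beta^t$. The number of trials drops by this factor.

We call this the *pair estimator*. It succeeds when documents are usually crowded by others, and the estimator of [6] succeeds when they are not. Together they are $\epsilon$-accurate with $O(\Phi+s\min(s,k))$ queries, for $s\gtrsim1/\epsilon^2$ and $k\le m$ (Corollary 5). All queries can be submitted at once after the samples are drawn.

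#### 1.2.2 Lower bounds

We show that $\Omega(\Phi)$ queries are necessary when $\epsilon$ is small, $k\ge\ln^2m$, $1/\epsilon^2\lesssim s\lesssim\sqrt m/\epsilon$ and $\Phi\ge s$ (Theorem 10). If moreover $\Phi\ge s\min(s,k)$, the bounds agree up to a constant factor in all four parameters $m,k,s,\epsilon$. In this range, doubling the sample divides the query bound by $2^{\gamma+2}$ while the sample is smaller than one result list, and by $2^{\gamma+1}$ afterwards.

For constant $k$ and small constant $\epsilon$, the optimal total number of samples and queries is as follows, up to logarithmic factors (Corollary 13).

| Access | Total cost | $\beta=1/2$, $\theta=1/4$ |
|---|---|---|
| Queries only, adaptive or not | $m^{\gamma}$ | $m$ |
| Samples, and queries fixed in advance | $m^{\min\{\gamma,\,1/2\}}$ | $m^{1/2}$ |
| Samples, and adaptive queries | $m^{\min\{\gamma/(\gamma+2),\,1/2\}}$ | $m^{1/3}$ |

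The first row is attained by the estimator of [6] on a suitable pool. The second shows that, with a fixed pool, combining the two resources gives no better exponent than using one alone. The third shows that choosing queries from the samples improves the exponent exactly when $\gamma<2$, that is, when $\beta^3<\theta$.

The gain is fragile. If the sampler is only known to be within constant total variation distance of uniform, then $o(\sqrt m)$ samples leave the query exponent at $\gamma$ for constant $k$ (Theorem 12).

### 1.3 Organization

Section 2 reviews earlier work. Section 3 develops the estimators for an arbitrary pool, and Section 4 applies them to conjunctions. Section 5 proves the main lower bound. Section 6 treats fixed pools, biased samplers and total cost, and Section 7 concludes.

## 2. RELATED WORK

Broder et al. [6] introduced the estimator that splits each document's unit weight among its pool queries, and proposed discarding heavy queries to reduce its variance. Both ideas appear in Section 3.1. Bar-Yossef and Gurevich [2] studied the bias that arises when a document is not returned by the queries it appears to match. They correct it by testing random queries of the document, and we use the same test.

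Motwani, Panigrahy, and Xu [10] studied the estimation of a sum of weights from uniform and proportional samples. Beretta and Tětek [4] sharpened their bound to an optimal $O(|A|^{1/3}/\epsilon^{4/3})$ for a pool $A$. Counting light queries directly and heavy ones by collisions is an idea from these papers. Their algorithms need exact query weights, which a truncated answer does not supply. Conjunctions long enough to make truncation rare in the worst case form a pool of size $\Omega((m/k)^{1+\gamma})$. For constant $k$, their bound is then no better than $m^{(1+\gamma)/3}$, which exceeds $m^{\gamma/(\gamma+2)}$ for every $\gamma$.

Beretta, Chakrabarty, and Seshadhri [3] showed that querying pairs of sampled vertices speeds up edge counting in graphs. Chakrabarty, LaPorte, and Seshadhri [7] count hyperedges with a nearly optimal $\tilde O(\sqrt n)$ accesses on $n$ vertices. These models provide exact degrees and random incident edges, so a ranking function can hide nothing in them.

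Ron and Tsur [11] studied the size of a hidden set under emptiness queries or conditional samples. They also analyze the birthday estimator, which for constant $\epsilon$ gives a $(1+\epsilon)$-approximation of $|D|$ with probability $2/3$ from $O(\sqrt{|D|})$ samples. Their lower bound for interval queries uses decoy elements to make broad queries useless, and our construction does likewise. Sheng et al. [12] give tight bounds for crawling an entire database through a truncating interface.

Using conjunctions to amplify a gap in similarity is standard in locality-sensitive hashing [9]. The ratio $\log\beta/\log\theta=1/(1+\gamma)$ is the set similarity search exponent of Christiani and Pagh [8]. We know of no earlier matching bounds on the trade-off between samples and truncated queries.

## 3. BASIC METHODS

This section applies to any finite pool $A$ of queries.

**Notation.** Let $N=|D|\le m$. Let $A(d)$ be the set of pool queries matching $d$, and let $R(a)$ be the answer to $a$. We call $A$ a *$(p,b)$-pool*, where $p>0$, if
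$$|A(d)|\ge p|A|\quad\text{and}\quad|A(d)\cap A(d')|\le b|A(d)|$$
for all $d$ and all $d'\ne d$. Define
$$w_d=\frac1{|A(d)|},\qquad w_a=\sum_{d\in R(a)}w_d.$$
These are the weights of [6], except that $w_a$ counts only returned documents.

Fix an integer $1\le\ell\le k$ and put $\tau=2k/(\ell p|A|)$. Then
$$w_d\le\frac{\ell\tau}{2k}\le\frac\tau2.\tag{1}$$
A pair $(d,a)$ with $a\in A(d)$ is

- *hidden* if $d\notin R(a)$,
- *light* if $d\in R(a)$ and $w_a\le\tau$,
- *heavy* if $d\in R(a)$ and $w_a>\tau$.

Let $\lambda$ be the probability that $(d,a)$ is light when $d$ is uniform in $D$ and $a$ is uniform in $A(d)$.

### 3.1 Pool estimator

Choose $a$ uniformly from $A$. Let $X=|A|w_a$ if $w_a\le\tau$, and $X=0$ otherwise.

**LEMMA 1.** $E[X]=\lambda N$ *and* $\mathrm{var}[X]\le 2kN/(\ell p)$.

PROOF. The mean is the sum of $w_d$ over all light pairs, which is $\lambda N$. Since $0\le X\le|A|\tau=2k/(\ell p)$, the variance bound follows. □

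### 3.2 Pair estimator

We let each hidden or heavy pair distribute one unit of credit among the other documents in the answer. For $a\in A(d)$ and $d'\ne d$, define
$$\kappa(d,a,d')=\begin{cases}1/k&\text{if $(d,a)$ is hidden and $d'\in R(a)$},\\ w_{d'}/(w_a-w_d)&\text{if $(d,a)$ is heavy and $d'\in R(a)$},\\0&\text{otherwise.}\end{cases}$$
Set $\kappa(d,a,d)=0$. A hidden pair has $|R(a)|=k$. Hence $\sum_{d'}\kappa(d,a,d')$ is 1 for hidden and heavy pairs, and 0 for light ones. For a heavy pair, (1) gives $w_a-w_d\ge w_a/2$, so
$$\kappa(d,a,d')\le\frac{2w_{d'}}{w_a}\le\frac\ell k.\tag{2}$$

Take two independent samples $d,d'$. If they are equal or have no common pool query, let $G=0$. Otherwise submit a uniform $a\in A(d)\cap A(d')$ and let
$$G=w_d\,|A(d)\cap A(d')|\,\kappa(d,a,d').$$

**LEMMA 2.** $E[G]=(1-\lambda)/N$. *Moreover,*
$$0\le G\le\frac{b\ell}k,\qquad E[G\mid d]\le\frac1N,\qquad E[G\mid d']\le\frac bk+\frac2N.$$

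PROOF. Since $\kappa$ vanishes unless $a$ matches $d'$,
$$E[G\mid d,d']=\sum_{a\in A(d)}w_d\,\kappa(d,a,d').\tag{3}$$
Averaging over $d'$ shows that $E[G\mid d]$ is $1/N$ times the fraction of $a\in A(d)$ for which $(d,a)$ is not light. This gives the mean and the bound on $E[G\mid d]$. The bound on $G$ follows from $w_d|A(d)\cap A(d')|\le b$ and $\kappa\le\ell/k$.

Now fix $d'$ and average (3) over $d$. Hidden pairs contribute at most
$$\frac1N\sum_{d\ne d'}\frac{w_d|A(d)\cap A(d')|}{k}\le\frac bk.$$
By (2), heavy pairs contribute at most
$$\frac1N\sum_{a:\,d'\in R(a)}\ \sum_{d\in R(a)}w_d\frac{2w_{d'}}{w_a}=\frac2N\sum_{a:\,d'\in R(a)}w_{d'}\le\frac2N.\qquad\square$$

### 3.3 Variance reduction

Samples are scarce, so we use each one in $\ell$ pairs. Let $r\ge\ell$ and draw samples $d_1,\dots,d_r,d'_1,\dots,d'_r$. For each $(i,j)$ with $(j-i)\bmod r\in\{0,\dots,\ell-1\}$, evaluate $G$ on $(d_i,d'_j)$, choosing the queries independently. Let $\overline G$ be the average of these $r\ell$ values.

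**LEMMA 3.** $\mathrm{var}[N\overline G]\le(3+2Nb/k)/r$.

PROOF. Two values with no common index are independent. Two with one common index are independent given that sample. Each value shares its first index with $\ell-1$ others, and likewise its second. Therefore
$$\begin{aligned}\mathrm{var}[\overline G]&\le\frac{E[G^2]}{r\ell}+\frac{E\big[E[G\mid d]^2\big]+E\big[E[G\mid d']^2\big]}{r}\\&\le\frac{E[G]}{r}\left(\frac bk+\frac1N+\frac bk+\frac2N\right)\end{aligned}$$
by Lemma 2. Finally, $E[G]\le1/N$. □

### 3.4 Combining the estimators

**THEOREM 4.** *Let $A$ be a $(p,b)$-pool, let $0<\epsilon\le1$, let $r\ge2700(1+mb/k)/\epsilon^2$ be an integer, and let $\ell=\min(r,k)$. Then $N$ can be estimated within $\epsilon m$, with probability at least $2/3$, from $2r$ samples and at most*
$$r+r\ell+\left\lceil\frac{1800k}{\epsilon^2\ell pm}\right\rceil$$
*queries. No query depends on the answer to another.*

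PROOF. Compute $\overline G$ with at most $r\ell$ queries. For each $d_i$, submit one uniform query from $A(d_i)$, and let $\hat\lambda$ be the fraction of these $r$ pairs that are light. Use the remaining queries to compute an average $\overline X$ of independent copies of $X$. Output $\overline X/\hat\lambda$ if $\hat\lambda\ge1/2$, and $(1-\hat\lambda)/\overline G$ otherwise (or 0 if this is undefined).

By Lemmas 1 and 3, each of $\hat\lambda$, $\overline X/m$ and $N\overline G$ has variance at most $\epsilon^2/900$. By Chebyshev's inequality, with probability at least $2/3$ all three are within $\epsilon/10$ of their means. Assume this happens.

If $\hat\lambda\ge1/2$, then $|\overline X-\hat\lambda N|\le\epsilon m/5$, so the error is at most $2\epsilon m/5$. Otherwise $|N\overline G-(1-\hat\lambda)|\le\epsilon/5$ and $N\overline G\ge0.3$, so the error is at most $N(\epsilon/5)/0.3\le\epsilon m$. □

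## 4. APPLICATIONS TO CONJUNCTIVE QUERIES

Let $A=V^t$, where a tuple stands for the conjunction of its terms. Then $A(d)=d^t$. For a separated corpus, $A$ is therefore a $(p,b)$-pool with
$$b=\beta^t,\qquad p=\theta^t=b^{1+\gamma}.$$

### 4.1 Corpus size with random documents

**COROLLARY 5.** *If $0<\epsilon\le1$, $k\le m$ and $s\ge11000/\epsilon^2$, there is an $\epsilon$-accurate algorithm using at most $s$ samples and $O(\Phi+s\min(s,k))$ queries.*

PROOF. Put $r=\lfloor s/2\rfloor$ and $b_0=\epsilon^2kr/(5400m)=\Theta(1/\Lambda)$. Let $t$ be the least positive integer with $\beta^t\le b_0$. Then Theorem 4 applies, with $\ell=\Theta(\min(s,k))$.

If $b_0<1$, then $p\ge\theta b_0^{1+\gamma}$, so
$$\frac{k}{\epsilon^2\ell pm}=O\left(\frac{k\Lambda^{1+\gamma}}{\epsilon^2\ell m}\right)=O(\Phi).$$
If $b_0\ge1$, then $p=\theta$, and the same quantity is $O(1/\epsilon^2)=O(s)$. □

### 4.2 Corpus size without random documents

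An algorithm is *oblivious* if it chooses all its queries before seeing any sample or answer. Both approaches of [6] are oblivious once their pools are fixed. The next bound uses their basic estimator on the returned documents.

**LEMMA 6.** *For constant $\epsilon\in(0,1]$ and $k\le m$, there is an oblivious $\epsilon$-accurate algorithm using no samples and $O((m/k)^\gamma)$ queries.*

PROOF. Take the least $t$ with $m\beta^t\le\epsilon k/2$. A uniform query of $d$ matches at most $mb$ other documents in expectation. By Markov's inequality it hides $d$ with probability at most $\epsilon/2$. For uniform $a\in A$, the mean of $|A|w_a$ thus lies in $[(1-\epsilon/2)N,N]$. This variable lies in $[0,k/p]$, so its variance is at most $km/p$. Averaging $O(k/(\epsilon^2pm))=O((m/k)^\gamma)$ copies suffices. □

## 5. THE LOWER BOUND

The hard corpus ranks first a set of long documents, the *decoys*. There are enough of them to fill the answer to every short query, but too few for the samples to measure their share of the corpus accurately. The remaining documents are reached only by long queries, and long queries rarely match them.

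### 5.1 The hard corpora

Assume that $m$ is large and $k\ge\ln^2m$. Put
$$n=|V|=\lceil\ln^4m\rceil,\qquad\delta=1/\ln m,\qquad\theta'=(1+\delta)\theta,\qquad\beta'=(1-\delta)\beta,$$
so that $\theta'<\beta'$. A *$y$-subset* of a set keeps each element independently with probability $y$. We use three kinds of independent building blocks.

- A *decoy* is a $\beta'$-subset of $V$.
- A *singleton* is one document, a $\theta'$-subset of $V$. Its *scope* is the document itself.
- A *topic* of size $g$ has a *scope* $W$, which is a $(\theta'/\beta')$-subset of $V$. Its documents are $g$ independent $\beta'$-subsets of $W$.

Singletons and topics are called *groups*. A query can match a document of a group only if it lies in the group's scope.

For $4k\le x\le m$, let $t(x)$ be the largest integer $t$ with $x\beta'^{\,t}\ge4k$. Then $t(x)=O(\ln m)$, so $(1\pm\delta)^{t(x)+1}=\Theta(1)$ and $\beta^{t(x)+1}=O(k/x)$. Consequently
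$$\theta'^{\,t(x)+1}=O\big((k/x)^{1+\gamma}\big),\qquad(\theta'/\beta')^{t(x)+1}=O\big((k/x)^{\gamma}\big).\tag{4}$$

**LEMMA 7.** *Each of the following holds with probability $1-\exp(-\Omega(\ln^2m))$.*

*(a) A corpus of at most $m$ documents built from these blocks has distinct documents and is separated.*

*(b) Given $W\subseteq V$ and $x$ independent $\beta'$-subsets of $W$, where $4k\le x\le m$, every subset of $W$ with at most $t(x)$ terms lies in at least $k$ of them.*

PROOF. (a) Consider documents $d,d'$ with different indices. Different terms behave independently, and each term $z$ satisfies $\Pr[z\in d]\ge\theta'$ and $\Pr[z\in d'\mid z\in d]\le\beta'$. By Hoeffding's inequality and a union bound, with the stated probability all sizes $|d|$ and $|d\cap d'|$ are within $\delta\beta\theta n/2$ of their means. Then $|d|\ge\theta n$ and
$$\beta|d|-|d\cap d'|\ge\delta\beta\,E|d|-(1+\beta)\delta\beta\theta n/2\ge0.$$
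Since $\beta<1$, the documents are distinct.

(b) The number of sets containing a given subset is binomial with mean at least $4k$. By a Chernoff bound it is below $k$ with probability at most $e^{-k/2}$. There are at most $(n+1)^{t(x)}=\exp(O(\ln m\ln\ln m))$ subsets to consider. □

### 5.2 What samples and queries reveal

We write KL for relative entropy with natural logarithms.

**LEMMA 8.** *For positive integers $L,\Delta$ and $0\le y\le1/2$,*
$$\mathrm{KL}\big(\mathrm{Bin}(L,y)\,\|\,\mathrm{Bin}(L+\Delta,y)\big)\le\frac{y\Delta^2}{2L}+\Delta y^2.$$

PROOF. Since $\binom Li/\binom{L+\Delta}i\le(1+\Delta/L)^{-i}$, the left side is at most $-Ly\ln(1+\Delta/L)-\Delta\ln(1-y)$. Now use $\ln(1+z)\ge z-z^2/2$ and $-\ln(1-y)\le y+y^2$. □

Consider $B$ decoys together with groups of a single kind, each of size $g$. Call a query *short* if it has at most $t(B)$ distinct terms, and *long* otherwise. A fixed long query lies in the scope of a random group with probability at most $u$, where
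$$u=\theta'^{\,t(B)+1}\ \text{ for singletons},\qquad u=(\theta'/\beta')^{t(B)+1}\ \text{ for topics}.$$
Let $\eta=10^{-6}$.

**LEMMA 9.** *Let $m$ be large, $k\ge\ln^2m$, $\epsilon\le1/18$ and $s\ge1/\epsilon^2$. Suppose the integers $B,M,g$ satisfy*
$$4k\le B\le m/2,\qquad m/8\le Mg\le m/4,\qquad M\ge\epsilon^2s^2/\eta,\qquad u\le\epsilon.$$
*Suppose also that either*

*(i) samples are uniform on the corpus and $B\le\eta m/(\epsilon^2s)$, or*

*(ii) samples are uniform on the documents other than the decoys.*

*Then no algorithm using at most $s$ samples and $q\le\eta/(\epsilon^2Mu)$ queries is $\epsilon$-accurate.*

PROOF. The assumptions give $M\ge4s$, $\epsilon^2M\ge1$ and $qu\le1/2$. Put $\Delta=\lceil17\epsilon M\rceil\le18\epsilon M\le M$. Under hypothesis $H_h$, for $h\in\{0,1\}$, the corpus has $B$ decoys and $M+h\Delta$ groups. Its size $N_h$ satisfies $N_1\le m$ and $N_1-N_0>2\epsilon m$. Decoys are ranked first. Decoys and non-decoys are each ordered lexicographically by their text.

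*A more informative game.* Show the algorithm all decoys at the start. Answer a short query from the decoys alone. On a long query, reveal every unrevealed group whose scope contains it, in random order. On a sample, reveal the document and its entire group, if it has one. Revealing a group means showing its scope and documents, but not its index. Halt the game as soon as more than $2s$ groups have been revealed.

The answer to a long query is determined by the revealed documents. So, on the events of Lemma 7, the game gives the algorithm the true answers for a separated corpus until it halts.

Condition on a history in which $j\le2s$ groups have been revealed. The unrevealed groups are independent with a common law $\nu$. This is the law of one group, conditioned on its scope containing none of the earlier long queries. The claim follows by induction: a query tests each group separately, and a sample selects a group independently of its contents, since all groups have the same size.

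The law $\nu$ is the same under both hypotheses. Its conditioning event has probability at least $1-qu\ge1/2$. We now bound the relative entropy, between $H_0$ and $H_1$, of the next observation.

*Queries.* A short query contributes nothing. A long query lies in the scope of a group drawn from $\nu$ with some probability $y\le2u$. The number of groups it reveals has law $\mathrm{Bin}(M+h\Delta-j,y)$. Given this number, the law of their contents does not depend on $h$. Since $M-j\ge M/2$ and $u\le\epsilon$, Lemma 8 bounds the contribution by
$$\frac{2u\Delta^2}{M}+4\Delta u^2\le720\,\epsilon^2Mu.$$

*Samples.* In case (i), a sample is an already revealed document with probability $x_h=(B+jg)/N_h$. In case (ii), this probability is $x_h=j/(M+h\Delta)$. Given whether this occurs, the law of the observation does not depend on $h$. In both cases
$$0\le x_0-x_1\le\frac\Delta Mx_1\le18\epsilon x_1,\qquad x_1\le\frac{10\eta}{\epsilon^2s}\le\frac12.$$
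The second bound uses $x_1\le8B/m+2s/M$ in case (i) and $x_1\le2s/M$ in case (ii). If $x_1=0$, the contribution is zero. Otherwise we bound KL by the $\chi^2$ divergence and obtain
$$\frac{(x_0-x_1)^2}{x_1(1-x_1)}\le648\,\epsilon^2x_1\le\frac{6480\,\eta}s.$$

*Conclusion.* Include the algorithm's coins in the history. By the chain rule, the two laws of the complete history have relative entropy at most $7200\eta$. By Pinsker's inequality their total variation distance is at most $60\sqrt\eta=0.06$.

Under $H_0$, queries reveal at most $2qMu\le2\eta s$ groups in expectation. Samples reveal at most $s$. Hence the game is halted early with probability at most $2\eta$.

Consider the event that the game is halted early or the output exceeds $(N_0+N_1)/2$. For an $\epsilon$-accurate algorithm, its probability is at most $1/3+2\eta+o(1)$ under $H_0$ and at least $2/3-o(1)$ under $H_1$. This contradicts the distance bound. □

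### 5.3 Choosing the groups

When $s\ge k$ we use singletons. When $s<k$ it is better to gather the documents into as few topics as the samples are unable to count.

**THEOREM 10.** *There are $c,C>0$, depending only on $\theta$ and $\beta$, such that the following holds. Suppose*
$$m\ge C,\qquad\epsilon\le1/18,\qquad k\ge\ln^2m,\qquad C/\epsilon^2\le s\le c\sqrt m/\epsilon,\qquad\Phi\ge s.$$
*Then every $\epsilon$-accurate algorithm using at most $s$ samples needs $\Omega(\Phi)$ queries in the worst case.*

PROOF. Take $c^2=\eta/10$ and $B=\lfloor\eta m/(\epsilon^2s)\rfloor=\lfloor\eta k\Lambda\rfloor$. From $\Phi\ge s$ we get $\Lambda^\gamma\ge\epsilon^4s^2\ge C^2$. For large $C$, therefore, $4k\le B\le m/2$ and $k/B=O(1/\Lambda)$.

If $s\ge k$, use singletons, with $g=1$ and $M=\lfloor m/4\rfloor\ge\epsilon^2s^2/\eta$. By (4),
$$\epsilon^2Mu=O(\epsilon^2m\Lambda^{-1-\gamma})=O(\epsilon^4sk\Lambda^{-\gamma})=O(1/\Phi).$$
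If $s<k$, use topics, with $M=\lceil\epsilon^2s^2/\eta\rceil\le m/4$ and $g=\lfloor m/(4M)\rfloor$. By (4),
$$\epsilon^2Mu=O(\epsilon^4s^2\Lambda^{-\gamma})=O(1/\Phi).$$
In both cases $m/8\le Mg\le m/4$ and $\epsilon^2M\ge1$. Thus $u=O(1/\Phi)=O(\epsilon^2/C)$, which is at most $\epsilon$ for large $C$. By Lemma 9(i), more than $\eta/(\epsilon^2Mu)=\Omega(\Phi)$ queries are needed. □

## 6. FIXED POOLS AND BIASED SAMPLES

In this section $\epsilon\le1/18$ is a constant, $m$ is large, and $c>0$ is sufficiently small in terms of $\theta$, $\beta$ and $\epsilon$.

### 6.1 Queries fixed in advance

**THEOREM 11.** *Let $k\ge\ln^2m$, $1\le s\le c\sqrt m$ and $ks\le cm$. Every oblivious $\epsilon$-accurate algorithm using $s$ samples needs more than*
$$c\min\big\{(m/k)^\gamma,\ (m/ks)^{1+\gamma}\big\}$$
*queries.*

PROOF. Suppose the number $q$ of queries is at most this bound. Let $g=\lfloor m/2\rfloor$. The corpus is a single topic with scope $W$ and documents $d_1,\dots,d_N$, ranked by index, where $N\in\{g,2g\}$. The queries are independent of the corpus, so we condition on the algorithm's coins and regard them as fixed.

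Put $B=\lfloor\eta g/s\rfloor\ge4k$ and let $x\in\{B,g\}$. Queries outside $W$ return nothing. On the event of Lemma 7(b), queries inside $W$ with at most $t(x)$ terms are answered from the first $x$ documents. By (4), a longer query lies inside $W$ with probability $O((k/x)^\gamma)$. For small $c$ this has two consequences.

1. Taking $x=g$, and using the same $W$ and document sequence for both sizes, the answers for $N=g$ and $N=2g$ differ with probability at most $\eta+o(1)$.
2. Taking $x=B$, the expected number of distinct returned documents is at most $B+qk\cdot O((k/B)^\gamma)+o(1)\le3B$.

Fix $N$ and draw the $s$ sample indices. They are distinct except with probability $s^2/g\le\eta$. Form a corpus $D'$ from $D$ by redrawing the documents at these indices from the topic. The answers on $D$ and $D'$ agree unless a sampled index is returned in one of them. Each of $D$ and $D'$ is independent of the indices, so by item 2 this has probability at most $2s\cdot3B/g\le6\eta$.

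Given $W$ and distinct indices, the samples from $D$ are independent $\beta'$-subsets of $W$, independent of $D'$. So the algorithm's view is within total variation distance $7\eta$ of a view in which its samples are replaced by fresh $\beta'$-subsets of $W$. By item 1, these modified views for the two sizes are within $\eta+o(1)$ of each other.

The true views are thus within $15\eta+o(1)$. Since $g>2\epsilon m$ and the corpus is separated with probability $1-o(1)$, the algorithm is not $\epsilon$-accurate. □

### 6.2 Approximately uniform samples

**THEOREM 12.** *Let $0<\alpha\le1$ and $\ln^2m\le k\le c\alpha m$. Suppose an algorithm uses at most $c\sqrt m$ samples and is $\epsilon$-accurate for every sampling distribution within total variation distance $\alpha$ of uniform. Then it needs $\Omega\big((\alpha m/k)^{1+\gamma}/m\big)$ queries.*

PROOF. Use singletons, with $M=\lfloor m/4\rfloor$, $B=\lfloor\alpha m/8\rfloor$ and $s=\lfloor c\sqrt m\rfloor$. The uniform distribution on non-decoys is at distance $B/|D|\le\alpha$ from uniform. By (4), $u=O((k/\alpha m)^{1+\gamma})$. For small $c$ all assumptions of Lemma 9(ii) hold, and the bound follows. □

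### 6.3 Total cost

Under a static ranking, an engine with a larger result limit can simulate one with a smaller limit. For $k<\ln^2m$, Theorems 10–12 therefore hold with $k$ replaced by $K=\lceil\ln^2m\rceil$.

**COROLLARY 13.** *For constant $k$ and constant $\epsilon\le1/18$, the least total number of samples and queries used by an $\epsilon$-accurate algorithm is, up to factors polylogarithmic in $m$:*

*(a) $m^\gamma$ if there are no samples;*

*(b) $m^{\min\{\gamma,1/2\}}$ for oblivious algorithms;*

*(c) $m^{\min\{\gamma/(\gamma+2),1/2\}}$ in general.*

PROOF. The upper bounds come from Lemma 6, from the birthday estimator [11], and from Corollary 5 with $s=\lceil m^{\gamma/(\gamma+2)}\rceil$.

For the lower bounds, use the result limit $K$. For (a), apply Theorem 10 with $s=\lceil C/\epsilon^2\rceil$. For (b), an algorithm either takes more than $s=\lfloor c\sqrt m\rfloor$ samples or, by Theorem 11, makes at least $m^{\min\{\gamma,(1+\gamma)/2\}}$ queries up to logarithmic factors.

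For (c), let $s=\lfloor m^{\min\{\gamma/(\gamma+2),1/2\}}/K\rfloor$. Then $\Phi\ge m^\gamma/(Ks)^{\gamma+1}\ge s$. By Theorem 10, an algorithm either takes more than $s$ samples or makes $\Omega(s)$ queries. □

### 6.4 Discussion and caveats

1. Corollary 5 and Theorem 10 match when $\Phi\ge s\min(s,k)$. When samples are so plentiful that this fails, but still too few for the birthday estimator, we have not determined the least number of queries. Corollary 13 is unaffected.

2. The lower bounds concern conjunctions without negation. In Theorems 10 and 12 the decoys are also longer than the other documents, by a factor of about $\beta/\theta$. Richer queries, or a promise of equal lengths, may allow a better trade-off. Theorem 4 applies to pools of any kind.

3. The small vocabulary of the hard corpora is inessential. Replacing every term by the same number of synonyms that always occur together preserves both separation and the lower bounds.

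4. These are worst-case asymptotic results, and we have run no experiments. For sparse natural text $\gamma$ would be large. The model then says that queries do not improve the exponent of the total cost, although each additional sample saves many queries.

## 7. CONCLUSIONS

For separated corpora behind a truncating conjunctive interface, we found the rate at which random documents can be exchanged for queries. The rate is exact up to constant factors in the range where Corollary 5 and Theorem 10 meet. Without samples, the basic estimator of [6] already attains the best exponent of $m$. With samples, it can be improved polynomially by querying what two random documents have in common, and in that range no further adaptivity helps. The corresponding trade-off for interfaces with negation remains open.
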